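# The Complexity of the Interpolation Step in Weighted-$\mathcal H_2$ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order conditions for weighted-$\mathcal H_2$ reduction of SISO systems are Hermite interpolation conditions on a transformed transfer function. We study the problem of enforcing them at $r$ prescribed shifts with a model of order at most $r$. Without a weight, this is the linear step performed in each iteration of IRKA. For any weight with $p\ge1$ simple poles and no all-pass factor, and for generic shifts and data, we show that the step has exactly $D=\binom{p+\min(p,r)}{p}$ complex solutions. For $r\ge2$ its Galois group is the full symmetric group. Hence, for $r,p\ge2$, a finite algebraic algorithm that performs the step on an open set of systems of order at least $2r+p$ needs an eigenvalue problem of size $D$, and this size suffices. We also construct weights of modulus arbitrarily close to one for which the number of real stable solutions is an arbitrarily large fraction of $D$. Deciding whether a real stable solution exists is NP-hard, even for weights of nearly constant modulus.

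## 1 Introduction

Let $G(s)=\mathbf c^T(s\mathbf E-\mathbf A)^{-1}\mathbf b$ be the transfer function of a real, stable, single-input single-output (SISO) system
$$\mathbf E\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf b u,\qquad y=\mathbf c^T\mathbf x$$
of order $n$, with $\mathbf E$ invertible. A *reduced model* is a strictly proper rational function $H$ of order at most $r$. Given a stable weight $W$, one wants a real stable $H$ that makes $\|(G-H)W\|_{\mathcal H_2}$ small. Such weights arise in controller reduction, where the order of $W$ is often comparable to $n$ [1].

### 1.1 The unweighted interpolation step

For $W=1$, an optimal $H$ with simple poles matches $G$ and $G'$ at the mirror images of those poles. The Iterative Rational Krylov Algorithm (IRKA) [8] exploits this by alternating two steps. It builds the model that matches $G$ and $G'$ at given shifts $\sigma_1,\dots,\sigma_r$, and it then moves the shifts to the mirrored poles of that model.

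The first step has at most one solution, because the difference of two solutions is strictly proper, has order at most $2r$, and has $2r$ zeros. Generically, the solution is obtained by projection with the bases $(\sigma_j\mathbf E-\mathbf A)^{-1}\mathbf b$ and $(\sigma_j\mathbf E-\mathbf A)^{-T}\mathbf c$, so only linear solves are needed.

### 1.2 The weighted interpolation step

Let $W$ be real, rational, proper and stable, with $p\ge1$ poles $\gamma_1,\dots,\gamma_p$, all simple. We assume $W(-\gamma_k)\ne0$ for every $k$. This only excludes all-pass factors, which do not affect the weighted norm. Put $\Phi(s)=W(s)W(-s)$. Anić, Beattie, Gugercin and Antoulas [1] introduced the map
$$\mathfrak F[H](s)=H(s)\Phi(s)+\sum_{k=1}^pH(-\gamma_k)W(-\gamma_k)\frac{\mathsf{res}[W,\gamma_k]}{s+\gamma_k},\tag{1}$$
which removes from $H\Phi$ its principal parts at the points $-\gamma_k$. They proved that an optimal $H$ with simple poles satisfies
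$$\mathfrak F[H](\sigma_j)=\mathfrak F[G](\sigma_j),\qquad \mathfrak F[H]'(\sigma_j)=\mathfrak F[G]'(\sigma_j),\qquad j=1,\dots,r,\tag{2}$$
when the $\sigma_j$ are its mirrored poles.

The weighted counterpart of the IRKA step is to solve (2) for *prescribed* distinct shifts in the open right half-plane. A *solution* will mean a reduced model that is finite at all $\sigma_j$ and $-\gamma_k$ and satisfies (2). It may be complex or unstable unless we say otherwise. The $2r$ numbers on the right-hand sides are the *data*.

The authors of [1] saw no direct way to carry IRKA over to (2), and their algorithm W-IRKA interpolates $G$ itself instead. The difficulty is raised again in [4]. The later method NOWI [5] satisfies the weighted conditions approximately. Zulfiqar et al. [16] argue that the natural projection bases cannot in general satisfy the optimality conditions exactly. These works leave open whether some other construction performs the step (2) at moderate cost. We prove the following.

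- For generic shifts and data, (2) has exactly
$$D=\binom{p+\min(p,r)}{p}$$
solutions, and for $r\ge2$ its Galois group is the symmetric group $S_D$ (Theorems 4 and 5). Both statements hold for every weight as above.
- Let $r,p\ge2$ and $n\ge 2r+p$, and let the shifts be generic. No finite combination of linear solves, radicals and eigenvalue problems of size less than $D$ solves (2) on an open set of systems. One eigenvalue problem of size $D$ does (Corollary 6).
- Weights of nearly constant modulus can give nearly $D$ real stable solutions (Theorem 8). They also make it NP-hard to decide whether a real stable solution exists (Theorem 9).

These results concern the exact step. They do not exclude iterations that meet the optimality conditions only in the limit.

There are related results on neighbouring problems. Lagauw, Kayser and De Moor [12] count the critical points of the unweighted problem. Leblond, Saff and Wielonsky [13] show that a rational weight can create spurious critical points. Conditions (2) say that the error is orthogonal to a fixed space of dimension $2r$, as in nonlinear Padé approximation of orthogonal expansions. On a real interval, such approximants are unique when they have no poles on the interval [15]. The origins of our tools are indicated where they are used.

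## 2 The algebraic degree of the weighted step

In this section the shifts are neither zeros nor poles of $\Phi$. "Generic" means outside a proper algebraic subset.

### 2.1 A representation of the interpolation conditions

Write $\tilde f(s)=f(-s)$ and
$$d=\prod_{k=1}^p(s-\gamma_k),\qquad \Phi=\frac{N}{d\tilde d},\qquad \theta=\prod_{j=1}^r(s-\sigma_j),\qquad Q=\theta^2\tilde d,\qquad L=2r+p-1.$$
The polynomial $N$ is coprime to $d\tilde d$. Both $N$ and $d$ are units in $\mathcal O=\mathbb C[s]/(Q)$, which has dimension $L+1$.

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, with $\mathcal P_{-1}=0$. We regard its elements as binary forms of degree $k$, so a drop in degree counts as roots at infinity. Divisors, gcd and lcm are understood in this sense, with $N\in\mathcal P_{2p}$ and $d\in\mathcal P_p$. Define
$$\mathcal C=(d/N)\,\mathcal P_{p-1}\subset\mathcal O,\qquad \mathcal Y=\mathcal O/\mathcal C .$$

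**Lemma 1.** *Let $E$ be rational and finite at the roots of $Q$. Then $\mathfrak F[E]$ and its derivative vanish at all shifts if and only if the class of $E$ in $\mathcal O$ lies in $\mathcal C$.*

**Proof:** By (1), $\mathfrak F[E]=(EN/d-\rho)/\tilde d$, where $\rho$ is the unique element of $\mathcal P_{p-1}$ congruent to $EN/d$ modulo $\tilde d$. The vanishing conditions say that this congruence also holds modulo $\theta^2$. $\square$

Thus $\mathcal Y\cong\mathbb C^{2r}$ is the space of data, and (2) says that $H$ and $G$ have the same class $y\in\mathcal Y$.

The pairing $\langle X,P\rangle=\sum_{Q(z)=0}\mathsf{res}[XP/Q,z]$ identifies $\mathcal O$ with the dual of $\mathcal P_L$. The annihilator of $\mathcal P_{L-k}$ is $\mathcal P_{k-1}$, by the residue theorem and a dimension count. For $0\ne A\in\mathcal P_k$ with $k\le L+1$, the space
$$\mathcal S(A)=\{X\in\mathcal O: AX\in\mathcal P_{k-1}\}$$
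is therefore the annihilator of $A\mathcal P_{L-k}$, and it has dimension $k$. It equals $\mathcal P_{k-1}/A$ when $A$ is coprime to $Q$. If $\operatorname{lcm}(A,A')$ has degree at most $L+1$, then
$$\mathcal S(A)+\mathcal S(A')=\mathcal S(\operatorname{lcm}(A,A')),\qquad \mathcal S(A)\cap\mathcal S(A')=\mathcal S(\gcd(A,A')).\tag{3}$$
The first identity follows by taking annihilators and the second by counting dimensions. We call $X\in\mathcal S(A)$ *primitive* if it lies in no $\mathcal S(A')$ with $A'$ a proper divisor of $A$.

Let $\mathcal V\subset\mathcal P_L$ be the annihilator of $\mathcal C$. It is the dual of $\mathcal Y$. With $\delta(A)=\dim(\mathcal S(A)\cap\mathcal C)$, we have
$$\dim\{P\in\mathcal V: A\mid P\}=2r-k+\delta(A).\tag{4}$$
Moreover, $\delta(A)>0$ if and only if
$$\rho\,dA\equiv bN\pmod Q\quad\text{for some }0\ne\rho\in\mathcal P_{p-1},\ b\in\mathcal P_{k-1}.\tag{5}$$

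Now consider the vector bundle and map
$$\mathcal E=\{(a,X)\in\mathbb P(\mathcal P_r)\times\mathcal O: X\in\mathcal S(a)\},\qquad \Psi:\mathcal E\to\mathcal Y,\quad \Psi(a,X)=X+\mathcal C .$$
The variety $\mathcal E$ is smooth and irreducible of dimension $2r$. Through $H=b/a$, the models of order exactly $r$ that are finite at the roots of $Q$ form a dense open subset of $\mathcal E$. The nonprimitive points, which account for all models of lower order, have an image of dimension at most $2r-2$. Hence, for generic $y$, the solutions of (2) are exactly the points of $\Psi^{-1}(y)$, and all have order $r$.

Two more definitions are needed. Call $a\in\mathbb P(\mathcal P_r)$ *free* if $\delta(A)=0$ for every nonzero multiple $A\in\mathcal P_{r+1}$ of $a$. This condition is Zariski open and implies $\delta(a)=0$. Let $\Delta(a)$ be the determinant of the pairing of $\mathcal C$ with $a^2\mathcal P_{p-1}$. It is homogeneous of degree $2p$ in $a$, and it vanishes exactly when $\delta(a^2)>0$.

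### 2.2 The number of solutions

The cases $r\le p$ and $r>p$ need different arguments.

**Lemma 2.** *Let $r\le p$. For generic shifts:*

*(i) $\delta(a)=0$ for every $a\in\mathbb P(\mathcal P_r)$, and hence $\Psi$ is proper;*

*(ii) every $a\in\mathbb P(\mathcal P_r)$ with $a(-\gamma_1)=0$ and $\Delta(a)=0$ is free.*

**Proof:** The definitions of $\mathcal C$, $\delta$ and $\Delta$, and criterion (5), make sense for every monic $\theta$ of degree $r$ that is coprime to $N$. Inside the dual of $\mathcal P_L$, the space $\mathcal S(A)$ does not depend on $\theta$. The space $\mathcal C$ depends regularly on $\theta$, and it always has dimension $p$ because $d$ is coprime to $\tilde d$. Since $a$ and $A$ range over projective spaces, the set of $\theta$ for which some $\delta(a)$ is positive, or (ii) fails, is Zariski closed. It suffices to find one $\theta$ outside this set.

Take $\theta$ dividing $d$, say $d=\theta d_1$. The polynomial $M=\theta\tilde d$ is squarefree of degree $r+p$ and coprime to $d_1N$. In (5) we must have $b=\theta b_1$, so that
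$$\rho\,d_1A\equiv b_1N\pmod M,\qquad b_1\in\mathcal P_{k-r-1}.\tag{6}$$
If $k=r$, then $b_1=0$ and $M$ divides $\rho A$, which is impossible by degree. So $\delta(a)=0$ for all $a$.

Suppose that $a(-\gamma_1)=0$ and that (6) holds for a multiple $A\in\mathcal P_{r+1}$ of $a$. Evaluation at $-\gamma_1$ shows that the constant $b_1$ is zero. Then $\rho A$ is a constant multiple of $M$, so $a\mid M$.

For such an $a$, (6) cannot hold with $A=a^2$. Indeed, reduction modulo $a$ forces $b_1\in\mathcal P_{r-1}$ to vanish. Then $M/a$, which has degree $p$, would divide $\rho$. Thus $\Delta(a)\ne0$, which proves (ii).

Finally, $\delta(a)=0$ means that $\Psi$ is injective on the fibre of $\mathcal E$ over $a$. The base is compact, so $\Psi$ is proper. $\square$

For $r\le p$, put $U=\mathcal Y$. For $r>p$ and $y=X+\mathcal C$, put
$$\mathcal A(y)=\{a\in\mathcal P_r: NXa\in\mathcal P_{r+2p-1}\text{ in }\mathcal O\}.$$
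This space does not depend on the representative $X$, and it is cut out by $r-p$ linear equations. Let $U$ be the set of $y$ for which $\mathcal A(y)$ contains no nonzero multiple of any divisor $N_1$ of $N$ of degree $p+1$. There are finitely many such divisors, so $U$ is Zariski open. The multiples of $N_1$ have codimension $p+1$ in $\mathcal P_r$, so $\dim\mathcal A(y)=p+1$ on $U$.

**Lemma 3.** *Let $r>p$.*

*(i) If $A\in\mathcal P_k$, $k\le r+1$ and $\delta(A)>0$, then $\deg\gcd(A,N)\ge p+1$.*

*(ii) $\Psi$ is proper over $U$.*

*(iii) Suppose fewer than $p$ roots of $a\in\mathbb P(\mathcal P_r)$, counted with multiplicity, are roots of $N$. Then $a$ is free, and $\Psi(a,X)\in U$ for some $X\in\mathcal S(a)$. In particular, $U\neq\emptyset$.*

**Proof:** (i) Both sides of (5) have degree at most $r+2p<\deg Q$, so they are equal. Hence $N\mid\rho A$, where $\rho\in\mathcal P_{p-1}$.

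(ii) Suppose $\Psi(a_i,X_i)\to y\in U$ with $\|X_i\|\to\infty$. Along a subsequence, $a_i\to a$ and $X_i/\|X_i\|$ tends to a nonzero element of $\mathcal S(a)\cap\mathcal C$. Also $a_i\in\mathcal A(\Psi(a_i,X_i))$, so $a\in\mathcal A(y)$. By (i), this contradicts $y\in U$.

(iii) Freeness follows from (i). Choose a divisor $a_0$ of $a$ of degree $r-p$ that is coprime to $N$, and a primitive $X\in\mathcal S(a_0)$. Suppose $0\ne N_1a_1\in\mathcal A(X+\mathcal C)$, with $a_1\in\mathcal P_{r-p-1}$. Then $X\in\mathcal S(NN_1a_1)$. The degrees of $a_0$ and $NN_1a_1$ add up to $L+1$, so (3) and primitivity give $a_0\mid NN_1a_1$. Thus $a_0\mid a_1$, which is impossible by degree. $\square$

**Theorem 4.** *Let $W$ be as in Section 1.2, and let the shifts be neither zeros nor poles of $\Phi$. If $r\le p$, assume also that the shifts are generic. Then, for generic data, (2) has exactly $D=\binom{p+\min(p,r)}{p}$ solutions.*

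**Proof:** Take a generic $y=G+\mathcal C$. It lies in $U$ and is a regular value of $\Psi$, so the fibre over it is finite and reduced. Write its points as $(a,\,G-\rho d/N)$ with $\rho\in\mathcal P_{p-1}$.

If $r\le p$, the fibre is the part $\rho_0\ne0$ of the solution set of
$$a\,(\rho_0G-\rho d/N)=0\quad\text{in }\mathcal O/\mathcal P_{r-1}.\tag{7}$$
These are $r+p$ bilinear equations for $(a,[\rho_0:\rho])\in\mathbb P^r\times\mathbb P^p$. By Lemma 2(i), there is no solution with $\rho_0=0$. The bihomogeneous Bézout theorem gives $\binom{r+p}{p}$ solutions.

If $r>p$, every $a$ in the fibre lies in $\mathcal A(y)$. For $a\in\mathcal A(y)$, let $g_a\in\mathcal P_{r+2p-1}$ represent $NGa$. It depends linearly on $a$. The remaining equations of the fibre, made homogeneous, are
$$\rho_0\,g_a-\rho\,da=0\quad\text{in }\mathcal P_{r+2p-1}/N\mathcal P_{r-1}.\tag{8}$$
These are $2p$ bilinear equations on $\mathbb P(\mathcal A(y))\times\mathbb P^p\cong\mathbb P^p\times\mathbb P^p$. A solution with $\rho_0=0$ would have $N\mid\rho a$, contradicting $y\in U$. Bézout's theorem gives $\binom{2p}{p}$ solutions. $\square$

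Equations (7) and (8) are linear rectangular multiparameter eigenvalue problems. The binomial count for nondegenerate problems of this type is due to Shapiro and Shapiro [14], and numerical methods are given in [11]. Lemmas 2 and 3 supply the nondegeneracy in our structured setting.

**Example.** Take $W=1/(s+1)$, $r=1$, $\sigma_1=2$ and $G=1/(s+3)$. Besides $H=G$, the model $H=-\frac{98}{25}/(s-9)$ solves (2). This follows from Lemma 1 and the identity
$$G-H+\tfrac3{25}(s+1)=\frac{3(s-1)(s-2)^2}{25(s+3)(s-9)} .$$

### 2.3 The Galois group

A large number of solutions does not by itself make a problem hard. An algebraic Riccati equation can have exponentially many solutions, all obtained from one small eigenvalue problem. We now show that (2) has no such structure.

The Galois group of (2), over the field of rational functions of the data, equals the monodromy group of $\Psi$ [10]. We follow the strategy of Harris [10], which is to prove double transitivity and then find a transposition. We use the *uniform position theorem* [2, Ch. III, §1]: a generic hyperplane meets an irreducible nondegenerate complex curve of degree $L$ in $\mathbb P^q$, $q\ge2$, in $L$ distinct points; any $q$ of them are linearly independent; and their monodromy group is $S_L$.

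**Theorem 5.** *Under the assumptions of Theorem 4, if $r\ge2$, then the Galois group of (2) is $S_D$.*

**Proof:** The group is transitive because $\mathcal E$ is irreducible. This settles $p=1$, where $D=2$. Assume $p\ge2$.

*Step 1: double transitivity.* By Lemmas 2(i) and 3(i), $\delta(A)=0$ for all $A\in\mathbb P(\mathcal P_1)$ and for all but finitely many $A\in\mathbb P(\mathcal P_2)$. By (4), $\mathcal V$ maps $\mathbb P^1$ birationally onto a nondegenerate curve of degree $L$ in $\mathbb P^{2r-1}$. So the roots of a generic $P\in\mathcal V$ are distinct and have monodromy group $S_L$, and
$$\delta(A)=0\quad\text{whenever }A\mid P\text{ and }\deg A\le2r-1.\tag{9}$$

Restrict $\Psi$ to a dense open subset of $\mathcal Y$ over which it is an unramified covering with only primitive points. Let $\mathcal T$ be the variety of ordered pairs of distinct points in a common fibre. It has pure dimension $2r$, and we must show that it is irreducible.

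Let $((a_1,X_1),(a_2,X_2))$ be a generic point of a component $\mathcal T_0$. Put $A=\operatorname{lcm}(a_1,a_2)$, $\deg A=2r-j$ and $k=\delta(A)$. Primitivity and (3) give $X_1\ne X_2$. The difference lies in $\mathcal S(A)\cap\mathcal C$, so $k\ge1$.

For fixed $(a_1,a_2)$, the pairs $(X_1,X_2)$ with difference in $\mathcal C$ form a space of dimension $j+k$. The pairs $(a_1,a_2)$ arising from $\mathcal T_0$ therefore form a variety of dimension at least $2r-j-k$. By (4), the multiples of $A$ in $\mathcal V$ also form a space of dimension $j+k$. The resulting triples $(a_1,a_2,[P])$, with $A\mid P\in\mathcal V$, thus have dimension at least $2r-1$. Each $P$ has finitely many divisors, so these triples dominate $\mathbb P(\mathcal V)$. Now (9) forces $j=0$ and $k=1$.

The triples are therefore dense in a component of $\{(a_1,a_2,[P]):a_1a_2\mid P\in\mathcal V\}$ that dominates $\mathbb P(\mathcal V)$. There is only one such component, since $S_L$ is transitive on ordered pairs of disjoint $r$-element sets. Over a generic $(a_1,a_2)$ from this component, the pairs $(X_1,X_2)$ form a line. These lines sweep out an irreducible variety of dimension $2r$ whose closure is that of $\mathcal T_0$. Hence $\mathcal T_0$ is unique.

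*Step 2: a family of critical points.* There is an irreducible hypersurface $\Gamma\subset\{\Delta=0\}$ in $\mathbb P(\mathcal P_r)$ whose generic point $a$ is free and has $\Psi(a,X)\in U$ for some $X$. If $r\le p$, then $\Delta$ has a zero on the hyperplane $a(-\gamma_1)=0$, which has dimension $r-1\ge1$. This zero is free by Lemma 2(ii), and we take $\Gamma$ through it. If $r>p$, any $\Gamma$ will do, because the points excluded in Lemma 3(iii) have codimension $p\ge2$.

Let $k=\delta(a^2)\ge1$ for generic $a\in\Gamma$. By (4), the nonzero $P\in\mathcal V$ divisible by $a^2$ sweep out a variety of dimension $r-1+k$ as $a$ varies. Near a generic such $P$ the root multiplicities are constant. Every tangent vector to this variety is therefore divisible by $A=P/\operatorname{rad}P$, where $\operatorname{rad}P$ is the product of the distinct linear factors of $P$.

We have $a\mid A$. If $\deg A>r$, then freeness and (4) bound the dimension of the tangent space by $r-1$, a contradiction. So $A=a$, the bound is $r$, and $k=1$. Thus $P$ is determined by $a$ up to scale, and
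$$P=a^2e\quad\text{with }ae\text{ squarefree}.\tag{10}$$

*Step 3: these critical points are folds.* Choose the coordinate on $\mathbb P^1$ so that $a$ has no root at infinity. Local coordinates on $\mathcal E$ are then a monic $a$ and $\beta\in\mathcal P_{r-1}$, where $X$ is the functional $v\mapsto\sum_{a(z)=0}\mathsf{res}[v\beta/a,z]$ on $\mathcal P_L$.

Differentiating in the direction $(\dot a,\dot\beta)$ replaces $\beta/a$ by $t/a^2$, where $t=\dot\beta a-\beta\dot a$. At a primitive point $\beta$ is coprime to $a$, so this identifies the tangent space with $\mathcal S(a^2)$. For generic $a\in\Gamma$, the differential of $\Psi$ therefore has image $P^\perp$. Its kernel is the line $\mathcal S(a^2)\cap\mathcal C$, spanned by some $t/a^2$ that does not depend on $\beta$. Since $\delta(a)=0$, $a$ does not divide $t$.

The second derivative of $\beta/a$ in this direction is $-2\dot a t/a^3$. At the roots of $a$ we have $\dot a=-t/\beta$. So the second derivative of $\langle X,P\rangle$ is
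$$2\sum_{a(z)=0}\frac{t(z)^2e(z)}{\beta(z)a'(z)} .$$
By (10), no $e(z)$ vanishes and some $t(z)$ is nonzero. The $r$ values $\beta(z)$ vary independently, so the sum is nonzero for generic $\beta$. By the Morse lemma with parameters, $\Psi$ has the local form $(u_1,\dots,u_{2r})\mapsto(u_1^2,u_2,\dots,u_{2r})$ there.

*Step 4: a transposition.* By Steps 2 and 3, the closure $\mathcal B$ of $\Psi(\mathcal E|_\Gamma)$ is an irreducible hypersurface that meets $U$. Its tangent space at a generic point $y=\Psi(a,X)$ is $P^\perp$.

Let $(a_2,X_2)$ be any critical point over this $y$. It is primitive, since the nonprimitive points have an image of dimension at most $2r-2$. By generic smoothness of the reduced variety $\Psi^{-1}(\mathcal B)$ over $\mathcal B$, the image of the differential of $\Psi$ at $(a_2,X_2)$ contains $P^\perp$. As the point is critical, the image equals $P^\perp$. So $P$ annihilates $\mathcal S(a_2^2)$, that is, $a_2^2\mid P$. Then (10) gives $a_2=a$, and $\delta(a)=0$ gives $X_2=X$.

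Thus $\Psi$ is proper near $y$, and the fibre contains one fold point and no other critical point. A small loop around $\mathcal B$ induces a transposition. A doubly transitive group containing a transposition is the full symmetric group. $\square$

### 2.4 A sharp lower bound for finite algorithms

A *finite algorithm of size $k$* performs a bounded number of the following operations:

- arithmetic, complex conjugation, and branching on comparisons of real numbers;
- extraction of radicals of any order;
- computation of the roots of a polynomial of degree at most $k$.

Roots are returned in a fixed order, say lexicographic. Arbitrary constants are allowed.

This covers shifted linear solves, Sylvester and Lyapunov equations, orthogonalization and projection in any dimension. It also covers eigenvalue and singular value decompositions of size at most $k$, and Riccati equations solved through Hamiltonian matrices of that size. Galois-theoretic lower bounds of this kind go back at least to Bajaj [3].

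**Corollary 6.** *Let $r,p\ge2$, and fix $W$ and shifts as in Theorem 4. Fix a real, stable, controllable triple $(\mathbf E,\mathbf A,\mathbf b)$ of order $n\ge2r+p$. A finite algorithm of size $k$ that returns a solution of (2) for every $\mathbf c$ in some nonempty open subset of $\mathbb R^n$ exists if and only if $k\ge D$.*

**Proof:** By controllability, the numerator of $G$ ranges over $\mathcal P_{n-1}$ as $\mathbf c$ ranges over $\mathbb C^n$. Since $n\ge\deg Q$, the linear map $\mathbf c\mapsto y$ is onto $\mathcal Y$. By Theorem 5, the coefficients of a solution generate an extension of $\mathbb C(\mathbf c)$ of degree $D$ whose Galois closure has group $S_D$. The primitive element theorem gives an algorithm of size $D$, valid for generic $\mathbf c$.

Conversely, all quantities computed by an algorithm of size $k$ are semialgebraic functions of $\mathbf c$. On a suitable smaller ball, the algorithm follows a single branch and these quantities are real analytic. Together with their conjugates they generate a tower of fields over $\mathbb C(\mathbf c)$. Each step adjoins a radical or a root of a polynomial of degree at most $k$.

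Every composition factor of the Galois group of the normal closure of this tower is therefore cyclic or a subquotient of $S_k$. The tower contains the coefficients of a solution, and $D\ge6$, so the simple group $A_D$ is one of these factors. Hence $D!/2\le k!$, which gives $k\ge D$. $\square$

The algorithm may return any solution, so the bound also applies to a real stable branch. Preprocessing of $W$, the shifts and $(\mathbf E,\mathbf A,\mathbf b)$ is free. Already for $r=p=2$, the step cannot be solved by radicals. For $r=12$ and $p=48$, one has $D=\binom{60}{12}>10^{12}$.

## 3 Examples with nearly constant weights

One might hope that requiring $H$ to be real and stable singles out a solution that is easy to find numerically, at least when $|W|$ is nearly constant. The examples below show that this fails in general. The restrictions on the shifts made in Section 2 are not needed here.

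### 3.1 A family of weights

For integers $r,m\ge1$ and $0<\varepsilon\le\frac14$, put
$$\Lambda=\frac{4m(r+1)}{\varepsilon},\qquad \tau=\frac{\varepsilon}{100\,r\,16^r\,(2r+2)!}.$$

**Lemma 7.** *Let $\{\sigma_1,\dots,\sigma_r\}$ and $\{x_1,\dots,x_m\}$ be sets of distinct points in the open right half-plane, each closed under conjugation, with $|\sigma_j|\le\tau$ and $|x_l|\ge\Lambda$. There is a real, stable, minimum-phase weight $W$ with at most $m+3r$ poles, all simple, such that*
$$1-3\varepsilon\le|W(i\omega)|^2\le1+3\varepsilon\qquad(\omega\in\mathbb R)\tag{11}$$
*and the following holds. Suppose $G$ has only simple poles, all among the $-x_l$. Then a stable reduced model $H$ solves (2) if and only if it has only simple poles, all among the $-x_l$, and $H(j)=G(j)$ for $j=1,\dots,r$.*

**Proof:** Define the real rational functions
$$B(s)=\prod_{l=1}^m\frac{1-s/x_l}{1+s/\bar x_l},\qquad T(s)=\frac2r\sum_{j=1}^r\frac{j}{s+j},$$
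$$R=\tilde T-1+\frac\varepsilon2,\qquad h=\frac{R+\tilde R}{B}-T-\varepsilon .$$
Each factor of $B$ has modulus one on the imaginary axis. It differs from $1$ by at most $4|s|/\Lambda$, both on that axis and for $|s|\le\Lambda/2$. Since $|T(i\omega)|\le(r+1)/|\omega|$, we get
$$|(B-1)T|\le\varepsilon\quad\text{on the imaginary axis}.\tag{12}$$
For $|s|\le\frac12$ we have $|T|\le4$ and $|1/B|=|\tilde B|\le(1+2/\Lambda)^m\le2$, so $|h|\le25$. As $h(0)=0$, Schwarz's lemma gives $|h(s)|\le50|s|$ there.

Let $q=\prod_{k=1}^{2r}(s+k\tau)$. Let $K\in\mathcal P_{2r-1}/q$ be the real function that matches $h$ and $h'$ at the shifts. Hermite's formula reads
$$K(s)=\frac1{2\pi i\,q(s)}\oint_{|z|=2\tau}\frac{h(z)q(z)}{\theta(z)^2}\,\frac{\theta(z)^2-\theta(s)^2}{z-s}\,dz .$$
On the contour, $|h|\le100\tau$ and $|q/\theta^2|\le(2r+2)!/2$. The divided difference is at most $2r(3\tau+|s|)^{2r-1}$ in modulus. For $\operatorname{Re}s\ge0$ we have $|q(s)|\ge\tau\,((3\tau+|s|)/4)^{2r-1}$. Hence
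$$|K(s)|\le50\,r\,16^r(2r+2)!\,\tau=\varepsilon/2\qquad(\operatorname{Re}s\ge0).\tag{13}$$

Set $F=B\,(T+\varepsilon+K)$ and $Z=F-\tilde R$. In the closed right half-plane $\operatorname{Re}T\ge0$, so by (13) the zeros of $F$ there are exactly the $x_l$, and they are simple. The function $Z$ is proper and stable, with at most $m+3r$ poles, all simple. By (12) and (13),
$$|Z-1|=\big|(B-1)T+B(\varepsilon+K)-\varepsilon/2\big|\le3\varepsilon$$
on the imaginary axis. Let $W$ be the stable minimum-phase spectral factor of $\Phi=(Z+\tilde Z)/2$. It has the same poles as $Z$ and satisfies (11).

Write $[f]_-$ for the sum of the principal parts of $f$ in the left half-plane. For stable, strictly proper $E$, (1) gives $\mathfrak F[E]=[\Phi E]_-$. Using $\tilde Z=\tilde F-R$ and the partial fractions of $R$, we obtain
$$2\mathfrak F[E]=(Z-R)E+[\tilde FE]_-+\frac2r\sum_{j=1}^r\frac{jE(j)}{j-s}.\tag{14}$$
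The first term vanishes doubly at every shift, because $Z-R=B(K-h)$.

Suppose $[\tilde FE]_-$ has order at most $r$. The last two terms of (14) then add up to a strictly proper function of order at most $2r$. This function vanishes doubly at all shifts only if it is identically zero. The two terms have their poles in opposite half-planes. Therefore
$$\mathfrak F[E]\equiv0\ (\operatorname{mod}\theta^2)\iff[\tilde FE]_-=0\ \text{ and }\ E(1)=\dots=E(r)=0.\tag{15}$$

Apply this to $E=G-H$. We have $[\tilde FG]_-=0$, and $[\tilde FH]_-$ has order at most $r$. The latter vanishes exactly when the poles of $H$ are simple and lie among the $-x_l$. $\square$

### 3.2 Many real stable solutions

**Theorem 8.** *Let $m\ge r\ge1$ and $0<\varepsilon\le\frac14$. Take any $r$ distinct shifts in the open right half-plane, closed under conjugation. There are a weight of order $p\le m+3r$ satisfying (11) and a real stable $G$ for which (2) has exactly $\binom mr$ stable solutions. All are real and have order $r$. Every real stable system sufficiently close to $G$ in $\mathcal H_2$ has at least $\binom mr$ real stable solutions.*

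**Proof:** Rescaling the frequency variable, we may assume $|\sigma_j|\le\tau$. Apply Lemma 7 with $x_l=l\Lambda$. For each $r$-element set $I\subset\{1,\dots,m\}$, put
$$H_I(s)=1-\frac{\prod_{j=1}^r(s-j)}{\prod_{l\in I}(s+x_l)},$$
and let $G$ be any one of these functions. By Lemma 7, every $H_I$ solves (2).

Conversely, let $b/a$ be a stable solution in lowest terms, with $a$ monic. By Lemma 7, the roots of $a$ are distinct and lie among the $-x_l$. The monic polynomial $a-b$ has degree at most $r$ and vanishes at $1,\dots,r$. So $b/a$ is one of the $H_I$.

A tangent vector to the set of models at $H_I=b/a$ has the form $E=t/a^2$ with $t\in\mathcal P_{2r-1}$. Since $\tilde F$ has simple zeros at the roots of $a$, (15) applies. If $E$ has zero data, then $t$ vanishes at the roots of $a$ and at $1,\dots,r$, so $t=0$. The Jacobian of (2) is thus nonsingular at each $H_I$. The real inverse function theorem gives the last assertion. $\square$

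For these weights $D\le\binom{m+4r}{r}$, and so
$$\binom mr\ \ge\ D\prod_{i=0}^{r-1}\Big(1-\frac{4r}{m+4r-i}\Big)\ \ge\ \Big(1-\frac{4r^2}{m}\Big)D .$$
When $m\gg r^2$, the real stable solutions alone nearly attain the generic count of Theorem 4.

### 3.3 Deciding whether a real stable solution exists

For $W=1$, linear algebra and the Routh–Hurwitz test decide in polynomial time whether (2) has a real stable solution. In the next theorem the weight is specified through $\Phi$, which is all that enters (2).

**Theorem 9.** *Fix a rational $\varepsilon\in(0,\frac14]$. The following problem is NP-hard: given $r$ distinct positive rational shifts and the rational coefficients, in binary, of a stable $G$ and of $\Phi$ for a weight satisfying (11), decide whether (2) has a real stable solution of order at most $r$.*

**Proof:** We reduce from the following problem. Given positive integers $\alpha_0,\alpha_1,\dots,\alpha_\nu$ and $1\le k<\nu$, decide whether some $k$-element set $I\subset\{1,\dots,\nu\}$ has $\sum_{l\in I}\alpha_l=\alpha_0$. This is NP-complete, since it contains the equal-cardinality version of PARTITION [7, SP12].

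Put $r=2k+1$, $m=2\nu$ and $\sigma_j=j\tau/r$. Apply Lemma 7 to the $m$ points $x_l^\pm=\Lambda(\alpha_l\pm il)$, $l=1,\dots,\nu$. Let $G$ have denominator $\prod_l(s+x_l^+)(s+x_l^-)$, and choose its numerator in $\mathcal P_{r-1}$ so that
$$G(j)=j+\kappa\quad(j=1,\dots,r),\qquad \kappa=-\tfrac12r(r+1)-2\Lambda\alpha_0 .$$
The number $\tau$ has $O(r\log r)$ bits. The coefficients of $G$ and $\Phi$ are obtained by polynomial arithmetic and linear solves over $\mathbb Q$. So the construction takes polynomial time.

None of the points $-x_l^\pm$ is real. A real model of order at most $r$ with simple poles among them therefore uses at most $k$ conjugate pairs. Allowing cancellations, we may write it as $b/a_I$, where
$$a_I=\prod_{l\in I}(s+x_l^+)(s+x_l^-),\qquad |I|=k,\qquad b\in\mathcal P_{r-2}.$$
By Lemma 7, it solves (2) if and only if
$$(s+\kappa)\,a_I-b=\prod_{j=1}^r(s-j).$$
Both sides are monic of degree $r$. A suitable $b$ exists exactly when the coefficients of $s^{r-1}$ agree, that is, when
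$$\kappa+2\Lambda\sum_{l\in I}\alpha_l=-\tfrac12r(r+1).$$
This is the condition $\sum_{l\in I}\alpha_l=\alpha_0$. $\square$

Reading a subset sum from the second coefficient of a polynomial is a device from hardness proofs for Reed–Solomon decoding [6, 9]. Lemma 7 is what allows a weight to impose it. The reduction uses numbers with many digits, so it does not prove strong NP-hardness. The solutions of its positive instances have order $r-1$.

## 4 Conclusions

A weight changes the interpolation step of IRKA from a linear problem into one of generic degree $\binom{p+\min(p,r)}{p}$. For $r,p\ge2$, generic shifts and systems of order at least $2r+p$, this is exactly the size of eigenvalue problem that a finite algebraic algorithm needs. Restricting to real stable models does not remove the difficulty. Even for weights of nearly constant modulus, such solutions can be almost as numerous, and their existence is NP-hard to decide. The obstacle noticed in [1] therefore lies in the conditions themselves, and a better choice of rational Krylov bases cannot remove it.
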